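# Overlap Graphs and Shortest Superstrings in the Congested Clique Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study suffix–prefix overlaps and the shortest common superstring problem in the Congested Clique model. In this model $n$ nodes exchange $O(\log n)$-bit messages over all links in every round, and local computation is free.

Our basic result is structural. Any $k$ strings of length at most $L$ can be given labels of $O(\log^2(kL))$ bits such that two labels determine all the overlaps of the two strings. This is optimal for $L=k^{\Theta(1)}$. For overlaps with up to $e$ mismatches, $O(e\log^5(kL))$ bits suffice.

We then prove three results on the Congested Clique. First, an *exact* shortest common superstring of $k$ strings of total length $O(n^2)$ can be found deterministically in $O(\log\log n+\frac kn\log n)$ rounds, using exponential local computation. Second, for strings of any polynomial length, each stored in one node, a randomized algorithm delivers the entire overlap graph to every node in $O(1+\frac kn\log L)$ rounds. For $k=L=n$ this is optimal. Finally, assuming the non-uniform Exponential Time Hypothesis, the first bound is optimal up to an $O(\log^2 n)$ factor for $k=n^\gamma$ and $1<\gamma\le2$, even against unbounded local computation.

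## 1 Introduction

The Congested Clique consists of $n$ nodes that communicate in synchronous rounds. In a round, every ordered pair of nodes may exchange one word of $O(\log n)$ bits. Only rounds are counted, and a node may compute anything on the data that it has seen.

Golan and Kraus [14] showed that string sorting and pattern matching on $O(n^2)$ characters take $O(1)$ rounds in this model, and that the suffix array takes $O(\log\log n)$ rounds. These problems have near-linear sequential algorithms. We ask what the model can do for a string problem that involves all pairs of its input strings and is NP-hard.

An *overlap* of $S$ with $S'$ is a suffix of $S$ that is also a prefix of $S'$. The overlaps of $k$ strings form a weighted digraph, the *overlap graph*, which is a basic object in genome assembly. A shortest common superstring corresponds to a heaviest Hamiltonian path in this graph. Consider $n$ strings of length $n$, one per node. The input and the graph both have $n^2$ entries, so collecting either in a single node takes $\Theta(n)$ rounds. We show that the graph carries only $O(n\log^2 n)$ bits of information, and that this bound is tight.

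**Shortest common superstring (Section 4).** We give a deterministic algorithm for the exact problem whose round complexity is governed by the number of strings rather than by their total length. For $n$ strings of total length $O(n^2)$ it takes $O(\log n)$ rounds. A $(1+\varepsilon)$-approximation for constant $\varepsilon$ takes $O(\log\log n)$ rounds. Both algorithms use exponential local computation.

**Overlap graphs of long strings (Section 5).** With randomization, the input may be much larger than what the network can move. If every node holds one string of any polynomial length, then all nodes learn all overlaps in $O(\log n)$ rounds, with polynomial local computation. The method also handles mismatches.

**Lower bounds (Appendix A).** For $n$ strings of length $n$, a node needs $\Omega(\log n)$ rounds to learn the overlap graph. For the superstring problem with $n^\gamma$ strings, $1<\gamma\le 2$, we prove a polynomial lower bound under the non-uniform Exponential Time Hypothesis (ETH). Neither bound restricts the local computation or the content of the messages.

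**The input model.** The input is a sequence $\mathcal S=(S_1,\dots,S_k)$ of nonempty strings. We write $N$ for their total length and $L\ge2$ for an upper bound on the length of each. In the distributed results a character fits in $O(\log n)$ bits. We use two input models.

- In the *array model* of [14], $N=O(n^2)$. The strings are concatenated, their boundaries are marked, and the result is cut into $n$ pieces of length $O(n)$, one per node. A string may span many nodes.
- In the *whole-string model*, every string is stored in a single node, and $N$ and $L$ may be any polynomials in $n$.

### 1.1 Related Work

**Strings in parallel models.** Charalampopoulos, Gorbachev, Kociumaka and Pissis [5] improved the suffix array bound of [14] to $O(\alpha(n))$ rounds with linear total space, where $\alpha$ is the inverse Ackermann function. Their result holds even in the fully scalable Massively Parallel Computation model. We are not aware of an earlier Congested Clique algorithm for exact shortest superstrings that improves on collecting the input or the graph.

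**Overlaps and superstrings.** Gusfield, Landau and Schieber [15] compute all longest overlaps in $O(N+k^2)$ time. The compact representations of Dinh and Rajasekaran [10], Cazaux and Rivals [4] and Loukides et al. [24] take space linear in $N$ in the worst case. Our labels take $O(k\log L)$ words in total. Some dependence on $L$ is necessary, since Braga and Meidanis [3] realize every digraph by exponentially long strings (see also [7]). The shortest common superstring problem is NP-hard [13] and APX-hard [2]. A polynomial-time 2-approximation was announced recently [26].

**Techniques.** Our anchors combine minimizers [28, 29] with the ends of periodic fragments, in the manner of the synchronizing sets of Kempa and Kociumaka [20]. Splitting a match at an anchor and treating the two sides separately is familiar from longest common substring algorithms [6]. We use the fact that, for an overlap, each side is an *ancestor* test in a trie, and such tests have short labels [18]. We also use the reduction from mismatches to exact matching by residue classes [27, 8], and the reconstruction of a member of a small class from a hash, as in Montealegre et al. [25].

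**Lower bounds.** Drucker, Kuhn and Oshman [11] showed that unconditional lower bounds for explicit decision problems in this model face circuit complexity barriers. They, and Korhonen and Suomela [21], obtain hard problems by counting protocols. Lingas [23] simulates protocols sequentially in order to bound their local running time from below. Our conditional bound replaces every local computation by a table, so its running time plays no role.

### 1.2 Our Contribution

Let $\mathsf{Ov}(S,S')$ be the set of lengths of the nonempty overlaps of $S$ with $S'$. The *overlap table* of $\mathcal S$ lists $\mathsf{Ov}(S_i,S_j)$ for all $i,j$. Let $\mathsf{OPT}$ be the length of a shortest string that contains every $S_i$. A superstring is reported to all nodes as a *layout*, that is, an order of the strings together with the overlaps used (see Section 2).

**Theorem 1 (Shortest Common Superstring).** *In the array model there are deterministic algorithms, with exponential local computation, for the following tasks.*

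1. *All nodes learn the overlap table and a shortest common superstring in $O(\log\log n+\frac kn\log(2+\frac Nk))$ rounds.*
2. *For $0<\varepsilon\le\frac12$, all nodes learn a common superstring of length at most $(1+\varepsilon)\mathsf{OPT}$ in $O((1+\frac kn)\log\log n+\frac kn\log\frac1\varepsilon)$ rounds.*

**Theorem 2 (Long Strings).** *In the whole-string model there are randomized algorithms, with polynomial local computation, that achieve the following with high probability.*

1. *All nodes learn the overlap table in $O(1+\frac kn\log L)$ rounds. With additional exponential local computation, they also obtain a shortest common superstring.*
2. *For $1\le e\le L$, all nodes learn all overlaps with at most $e$ mismatches, and the positions of these mismatches, in $O(1+\frac{ke}n\log^4n)$ rounds.*

**Theorem 3 (Lower Bounds).** *The following hold in both input models, for randomized algorithms with success probability $2/3$ and unbounded local computation.*

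1. *If $k\ge n$ and $kL\le n^2$, a designated node needs $\Omega(\frac kn\log L)$ rounds to learn the longest overlap of every pair.*
2. *Assume non-uniform ETH, and let $k=\lfloor n^\gamma\rfloor$ for a constant $1<\gamma\le2$. No algorithm computes $\mathsf{OPT}$ in $o(\frac{k}{n\log n})$ rounds, even for strings of length three.*

Part 1 concerns learning the graph. We do not know whether an exact superstring of $n$ strings requires $\Omega(\log n)$ rounds.

The algorithms rest on the following problem, which does not involve a network.

**Problem 4 (Overlap Labeling).** *Given $\mathcal S$, assign a bit string to every $S_i$ such that a fixed decoder computes $\mathsf{Ov}(S_i,S_j)$ from the labels of $S_i$ and $S_j$ alone. A label may depend on all of $\mathcal S$.*

**Theorem 5.** *Over any alphabet, Problem 4 has a solution with $O(\log^2(kL))$ bits per label and $O(k\log L\cdot\log(kL))$ bits in total. If $L\le2^{\sqrt k}$, every solution uses a label of $\Omega(\log k\cdot\log L)$ bits on some input over an alphabet of size $O(k\log L)$.*

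**Theorem 6.** *For $1\le e\le L$ there are labels of $O(e\log^5(kL))$ bits from which a decoder computes all overlaps with at most $e$ mismatches, and the positions of these mismatches.*

Our results on errors cover substitutions only. We leave insertions and deletions open.

## 2 Preliminaries

We write $[i..j]=\{i,\dots,j\}$. Logarithms are in base 2. High probability means probability $1-n^{-c}$ for any desired constant $c$.

**Strings.** A *fragment* $X[i..j]$ is a substring together with its position. A *cut* of $X$ is a number $c\in[0..|X|]$. It splits $X$ into the *left arm* $X[1..c]$ and the *right arm* $X[c+1..]$, either of which may be empty. We write $\mathsf{LCP}(X,Y)$ for the length of the longest common prefix of $X$ and $Y$.

A number $p\geq 1$ is a *period* of $X$ if $X[i]=X[i+p]$ whenever both are defined. By the periodicity lemma [12], a string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. We use it in the following form.

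**Fact 7.** *If two strings with smallest periods $p$ and $p'$ have a common substring of length at least $p+p'$, then $p=p'$.*

Indeed, the common substring contains a full period of each string, so both strings have period $\gcd(p,p')$.

**Superstrings.** The string $S_j$ is *redundant* if it occurs in a longer $S_i$, or equals some $S_i$ with $i<j$. A *layout* is an order of the non-redundant strings, together with a value in $\mathsf{Ov}(S,S')\cup\{0\}$ for every two consecutive strings $S,S'$. Merging consecutive strings along these overlaps gives a common superstring. Its length is the total length of the non-redundant strings minus the sum of the values.

Some layout has length $\mathsf{OPT}$: order the non-redundant strings by their first occurrences in a shortest superstring. Replacing its small values by 0 gives the following.

**Fact 8.** *For every integer $\theta\ge1$, there is a layout of length at most $\mathsf{OPT}+k(\theta-1)$ whose nonzero values are all at least $\theta$.*

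**Routing.** If every node is the source and the destination of $O(n)$ words, the words can be delivered in $O(1)$ rounds [22]. To *announce* a word is to make it known to all nodes.

**Lemma 9.** *Any $M\le\mathrm{poly}(n)$ words, distributed arbitrarily, can be announced in $O(1+M/n)$ rounds. If every node holds a vector of $h$ bits, the coordinatewise OR or XOR of the vectors can be announced in $O(1+\frac h{n\log n})$ rounds.*

*Proof.* The nodes exchange their word counts and number the words consecutively. Word $x$ is sent to node $1+(x\bmod n)$, which forwards it to everyone. In both steps a link carries at most $\lceil M/n\rceil$ words.

For the second claim, cut every vector into $n$ pieces of at most $\lceil h/n\rceil$ bits. Node $i$ receives the $i$th pieces, combines them, and sends the result to everyone. ∎

We use two results of Golan and Kraus. All arrays are stored in consecutive pieces of $O(n)$ entries per node.

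**Lemma 10 ([14]).** *The suffix array and the LCP array of a string of length $O(n^2)$ can be computed deterministically in $O(\log\log n)$ rounds. On an array of $O(n^2)$ words, $O(n)$ range minimum queries per node can be answered deterministically in $O(1)$ rounds.*

## 3 Overlap Labels

In this section we prove the upper bound of Theorem 5, and Theorem 6. We group the overlaps by length into $O(\log L)$ scales. At each scale every string marks a constant expected number of cuts, such that every overlap that is not highly periodic aligns two marked cuts. Whether two cuts give rise to an overlap is then decided by two prefix tests.

### 3.1 Anchors

Fix an integer $\tau\ge1$. A string is *$\tau$-periodic* if its length is at least $\tau$ and its smallest period is at most $\tau/3$. A *run* of $X$ is a $\tau$-periodic fragment that cannot be extended in either direction with the same period. Every $\tau$-periodic fragment extends to a run.

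By Fact 7 and maximality, two different runs share fewer than $2\tau/3$ positions. Their starting positions therefore differ by more than $\tau/3$, and $X$ has at most $3|X|/\tau$ runs.

Consider a run with smallest period $p$. Its *root* is its lexicographically least substring of length $p$. Its *phase* is the first cut of $X$ at which an occurrence of the root inside the run begins. The *record* of the run consists of its two ends, its period, its phase and a name for its root. Two roots get the same name if and only if they are equal.

**Lemma 11.** *Let $w\ge\tau$, and suppose that $X[i+1..i+w]$ and $Y[j+1..j+w]$ lie in runs with phases $\varphi$ and $\varphi'$. The two fragments are equal if and only if the runs have the same root $Q$ and $i-\varphi\equiv j-\varphi'\pmod{|Q|}$.*

*Proof.* If the conditions hold, both fragments are read from $QQQ\cdots$ at the same offset.

Conversely, let the fragments be equal. By Fact 7 the runs have the same smallest period $p$. Since $w\ge3p$, the fragments contain all the length-$p$ substrings of their runs, so the roots agree. The root is not a proper power, and so its $p$ rotations are distinct. Hence the offsets agree modulo $p$. ∎

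Let $\pi$ be a linear order on strings of length $\tau$, and write $X_c=X[c+1..c+\tau]$. A *window* is a fragment $X[a+1..a+2\tau]$. It is *clean* if none of $X_a,\dots,X_{a+\tau}$ is $\tau$-periodic. Its *minimizer* is the smallest $c\in[a..a+\tau]$ for which $X_c$ is the $\pi$-least of these strings.

**Definition 12.** *The set $A(X)$ of anchors of $X$ consists of the two cuts that delimit each run, and of the minimizers of all clean windows.*

**Lemma 13.** *Let $W=X[i+1..i+w]=Y[j+1..j+w]$ with $w\ge2\tau$. If $W$ is not $\tau$-periodic, then for some $d\in[0..w]$ we have $i+d\in A(X)$ and $j+d\in A(Y)$.*

*Proof.* Suppose first that $W$ has a run. The run is not all of $W$, so one of its ends is a cut $d$ with $0<d<w$. The character that breaks the period at $d$ belongs to $W$. Thus the runs of $X$ and $Y$ that extend this run are delimited by $i+d$ and $j+d$, respectively.

If $W$ has no run, then its first $2\tau$ characters form a clean window in both $X$ and $Y$. The offset of a minimizer in its window depends only on the content of the window, and we take this offset as $d$. ∎

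Lemma 13 holds for every order $\pi$. A random order also gives few anchors. Let $b=\lfloor\tau/3\rfloor+1$.

**Lemma 14.**

1. *Suppose that for every set $D$ of $b$ distinct length-$\tau$ substrings of $X$, each member is the $\pi$-least of $D$ with probability $O(1/b)$. Then $\mathbb E|A(X)|=O(|X|/\tau)$.*
2. *If $\pi$ is uniformly random and $|X|\le4\tau$, then $\mathbb E\big[4^{|A(X)|}\big]=O(1)$.*

*Proof.* Runs contribute at most $6|X|/\tau$ anchors, so it suffices to count minimizers.

Call $c$ a *right minimum* if $X_c,\dots,X_{c+b-1}$ exist, are distinct, and $X_c$ is the least of them. Define a *left minimum* in the same way with $X_{c-b+1},\dots,X_c$. If $X_c=X_{c'}$ and $0<c'-c\le\tau/3$, then $X_c$ is $\tau$-periodic. Hence any $b$ consecutive strings $X_c$ in a clean window are distinct. A minimizer is at distance at least $\tau/2\ge b-1$ from one end of its range $[a..a+\tau]$, so it is a left or a right minimum. Each cut is such a minimum with probability $O(1/b)=O(1/\tau)$. This proves part 1.

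For part 2, divide $[0..3\tau]$ into at most 9 groups of at most $b$ consecutive cuts. Let $\xi$ be the number of right minima in one group. Fix cuts $c_1<\dots<c_t$ in the group that are all right minima under at least one order, and let
$$D_j=\{X_c : c_j\le c\le c_t+b-1\}.$$
Under any such order we have $X_{c_1}<\dots<X_{c_t}$ and $X_{c_j}=\min D_j$, because $c_t\le c_j+b-1$. It follows that $X_{c_j}\notin D_{j+1}$. Moreover, $D_1\supseteq\dots\supseteq D_t$ and $|D_t|=b$.

Conditioning on $X_{c_i}=\min D_i$ for all $i\le j$ leaves the order on $D_{j+1}$ uniform. So the $t$ cuts are all right minima with probability at most $\prod_j1/|D_j|\le b^{-t}$. Therefore $\mathbb E\binom\xi t\le\binom bt b^{-t}\le1/t!$, and for every $z\ge1$,
$$\mathbb E\big[z^\xi\big]=\sum_{t\ge0}(z-1)^t\,\mathbb E\binom\xi t\le\exp(z-1).$$
The same holds for left minima. The number of minimizers is thus at most a sum $\xi_1+\dots+\xi_{18}$ of variables that satisfy this bound. Since $4^{\xi_1+\dots+\xi_{18}}\le\sum_i(4^{18})^{\xi_i}$, part 2 follows. ∎

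### 3.2 The Labels

The *scales* of a string $S$ are the powers of two $\tau=1,2,4,\dots$ with $2\tau\le|S|$. Scale $\tau$ is responsible for overlaps of length $w$ with $2\tau\le w<4\tau$. The *head* and the *tail* of $S$ at this scale are its prefix and its suffix of length $\min\{|S|,4\tau\}$. All strings use the same order $\pi_\tau$ at scale $\tau$.

**Codes of arms.** Fix a scale, and let $\mathcal R$ be the set of right arms of all anchors of all heads and tails. The *code* of $R\in\mathcal R$ is the pair $(\mathsf{rank}(R),\mathsf{cnt}(R))$. Here $\mathsf{rank}(R)$ is the lexicographic rank of $R$ in $\mathcal R$, and $\mathsf{cnt}(R)$ is the number of members of $\mathcal R$ that have $R$ as a prefix. These members are consecutive in lexicographic order, and $R$ is the first of them. Hence
$$R\text{ is a prefix of }R'\iff\mathsf{rank}(R)\le\mathsf{rank}(R')<\mathsf{rank}(R)+\mathsf{cnt}(R).$$
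Left arms are reversed and coded in the same way, so their codes decide the suffix relation.

**The content of a label.** The label of $S$ contains $|S|$ and names for the first and last characters of $S$. For every scale of $S$, and for both the head and the tail, it also contains:

- the record of every run;
- every anchor, with the codes of its two arms.

A character is named by its rank among all first and last characters, and a root by its rank among all roots of the scale. Thus every field has $O(\log(kL))$ bits.

> **Algorithm 1: Decoding two labels**
>
> **Input:** The labels of $S$ and $S'$.
>
> 1. Report $w=1$ if the last character of $S$ equals the first character of $S'$.
> 2. For every common scale $\tau$, let $X$ be the tail of $S$ and $Y$ the head of $S'$, and perform steps 3 and 4.
> 3. For all $c\in A(X)$ and $d\in A(Y)$, test whether $Y[1..d]$ is a suffix of $X[1..c]$ and $X[c+1..]$ is a prefix of $Y[d+1..]$. If so, report $w=d+|X|-c$, provided that it is positive.
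> 4. Report every $w\ge2\tau$ for which the length-$w$ suffix of $X$ and the length-$w$ prefix of $Y$ lie in runs and satisfy the conditions of Lemma 11.

**Lemma 15.** *Algorithm 1 reports only members of $\mathsf{Ov}(S,S')$. Every member $w$ with $2\tau\le w<4\tau$ is reported at scale $\tau$.*

*Proof.* If the test in step 3 succeeds, then $Y[1..d]\,X[c+1..]$ is a suffix of $X$ and a prefix of $Y$. Step 4 reports only overlaps by Lemma 11.

Now let $W$ be an overlap of length $w$ with $2\tau\le w<4\tau$. Then $\tau$ is a scale of both strings, and $W$ is a suffix of $X$ and a prefix of $Y$. If $W$ is $\tau$-periodic, both of its occurrences lie in runs, and step 4 reports $w$. Otherwise, Lemma 13 gives $d\in A(Y)$ with $d\le w$ and $c=|X|-w+d\in A(X)$. This pair passes the test in step 3. ∎

*Proof of the upper bound of Theorem 5.* By Lemma 15, the decoder is correct for every choice of the orders. Choose them uniformly and independently. Let $a_i$ be the number of anchors in the label of $S_i$. This label has $O(a_i+\log L)$ fields.

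If a head and a tail have $a$ and $a'$ anchors, then $2^{a+a'}\le4^a+4^{a'}$. By Lemma 14(2) and the independence of the scales, $\mathbb E[2^{a_i}]\le C^{\log L}$ for a constant $C$. Markov's inequality and a union bound show that, with probability at least $3/4$, every $i$ satisfies
$$a_i\le\log C\cdot\log L+\log(4k).$$
By Lemma 14(1) and Markov's inequality, $\sum_ia_i=O(k\log L)$ with probability at least $3/4$. Some choice of the orders satisfies both bounds. ∎

**Remark.** The labels form a data structure of $O(k\log L)$ words, each of $O(\log(kL))$ bits. It returns the longest overlap of a pair in $O(\log^2(kL))$ time, without access to the strings. Indeed, step 3 examines $O(\log^2(kL))$ pairs in total, and step 4 reports at most one arithmetic progression per scale.

### 3.3 Overlaps with Mismatches

For strings $S,S'$ and $w\le\min\{|S|,|S'|\}$, the set of *mismatches* is
$$D=\{x\in[1..w] : S[|S|-w+x]\ne S'[x]\}.$$
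The decoder has to output $D$ if $|D|\le e$, and to reject $w$ otherwise.

*Proof of Theorem 6.* Draw $t=\Theta(\log(kL))$ primes independently and uniformly from the first $2e\lceil\log L\rceil$ primes. Each of them is $O(e\log^2L)$. For a drawn prime $p$ and $i\in[1..p]$, define the *strand*
$$S^{p,i}=S[i]\,S[i+p]\,S[i+2p]\cdots.$$
Apply Theorem 5 to the sequence of all nonempty strands of all the strings. The new label of $S$ consists of $|S|$, the primes, and the labels of the strands of $S$. It has $O(t\cdot e\log^2L\cdot\log^2(kL))=O(e\log^5(kL))$ bits.

Fix $S,S',w$, a drawn prime $p$, and $i\le\min\{p,w\}$. Let $c$ be the number of positions in $[1..w]$ that are congruent to $i$ modulo $p$. In $S'$ these positions spell the length-$c$ prefix of $S'^{\,p,i}$. The positions aligned with them in $S$ spell the length-$c$ suffix of $S^{p,i'}$, where $i'\equiv|S|-w+i\pmod p$. So this residue class avoids $D$ if and only if $c\in\mathsf{Ov}(S^{p,i'},S'^{\,p,i})$. The decoder can therefore compute
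$$\widehat D=\{x\in[1..w] : \text{for every drawn }p\text{, the class of }x\text{ modulo }p\text{ meets }D\}.$$
It outputs $\widehat D$ if $|\widehat D|\le e$, and rejects otherwise.

We always have $D\subseteq\widehat D$, so the decoder is correct when $|D|>e$. Let $|D|\le e$ and $x\notin D$. At most $e\log L$ primes divide one of the differences $x-y$ with $y\in D$. Hence $x\in\widehat D$ with probability at most $2^{-t}$. There are at most $k^2L^2$ choices of $S,S',w,x$, so the decoder errs on some pair with probability at most $k^2L^22^{-t}<1$. ∎

## 4 Shortest Common Superstring

In this section we prove Theorem 1. The algorithm does not construct the labels. It computes the overlap table in distributed form, and uses Section 3 to argue that a short hash identifies the table.

### 4.1 Counting Overlap Tables

Fix the lengths $|S_1|,\dots,|S_k|$. For an integer $\theta\ge1$, let $z_\theta(\mathcal S)$ be the binary vector indexed by the triples $(i,j,w)$ with $1\le w\le|S_i|$. Its entry is 1 if and only if $w\ge\theta$ and $w\in\mathsf{Ov}(S_i,S_j)$.

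Let $F(m,\theta)$ be the set of vectors $z_\theta(\mathcal S')$, over all sequences $\mathcal S'$ that have these lengths and a common superstring of length at most $m$. An alphabet of size $m$ suffices, so every node can enumerate this set once it knows the lengths.

**Lemma 16.** *$|F(m,\theta)|\le2^{O(k\log(2+\frac m{k\theta})\cdot\log(2km))}$.*

*Proof.* Let $\mathcal S'$ have a superstring $Z$ with $|Z|\le m$. We describe $z_\theta(\mathcal S')$ by $O(k\log(2+\frac m{k\theta}))$ fields of $O(\log(2km))$ bits. Let $\sigma\ge1$ be the smallest power of two that exceeds $m/k$.

*Overlaps shorter than $2\sigma$.* For $w=1$, store the names of the first and last characters. An overlap of length $w$ with $\max\{2,\theta\}\le w<2\sigma$ belongs to a scale $\tau$ with $\theta/4<\tau\le m/k$. There are $O(\log(2+\frac m{k\theta}))$ such scales. For each of them, store the corresponding parts of all the labels. By Lemma 14(1), some order makes this $O(k)$ fields per scale. By Lemma 15, these fields determine the overlaps in question.

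*Overlaps of length at least $2\sigma$.* Store the position of one occurrence of every string in $Z$. Consider the runs and anchors of $Z$ for $\tau=\sigma$, under an order that gives $O(m/\sigma)=O(k)$ anchors. Store the anchors and the records of the runs. Also store the lexicographic order of the right arms of the anchors, with the LCP of every two neighbors, and do the same for the reversed left arms. This takes $O(k)$ fields. By taking minima, it determines how far any two anchors match to the left and to the right.

By Lemma 13, two fragments $Z[i+1..i+w]$ and $Z[j+1..j+w]$ with $w\ge2\sigma$ are equal if and only if one of the following holds:

- They lie in runs and satisfy the conditions of Lemma 11.
- For some $d\in[0..w]$, the cuts $i+d$ and $j+d$ are anchors that match for at least $d$ characters to the left and $w-d$ characters to the right.

The stored fields decide both conditions. Every suffix and every prefix of an input string is a known fragment of $Z$, so they determine all overlaps of length at least $2\sigma$. ∎

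### 4.2 Computing the Table in Distributed Form

**Lemma 17.** *In the array model, the following can be achieved deterministically in $O(\log\log n+k/n)$ rounds. All nodes know the lengths of the strings and which strings are redundant. For all $i$ and $w\le|S_i|$, the node that stores $S_i[|S_i|-w+1]$ knows for every $j$ whether $w\in\mathsf{Ov}(S_i,S_j)$.*

*Proof.* Let $T=S_1S_2\cdots S_k$, and let $p_j$ be the starting position of $S_j$ in $T$. Call the suffixes $T[p_j..]$ *marked*.

Compute the suffix array and the LCP array of $T$ by Lemma 10, and route the rank of every suffix $T[x..]$ to the node that stores $T[x]$. Announce the positions and the ranks of the marked suffixes.

For every position $x$ that it stores, a node now knows the nearest marked suffixes strictly before and after $T[x..]$ in lexicographic order, if they exist. It obtains the LCP of $T[x..]$ with each of them by a range minimum query on the LCP array. This is $O(n)$ queries per node. Announce the answers for the $k$ marked positions.

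The LCP of two strings in a sorted list is the minimum of the LCPs of the neighboring pairs between them. Hence the node that stores $T[x]$ can compute $\ell(x,j)=\mathsf{LCP}(T[x..],T[p_j..])$ for every $j$ without further communication.

Let $x=p_i+|S_i|-w$. Then $w\in\mathsf{Ov}(S_i,S_j)$ if and only if $w\le\min\{|S_j|,\ell(x,j)\}$. Similarly, $S_j$ occurs inside $S_i$ at position $x$ if and only if $|S_j|\le\min\{w,\ell(x,j)\}$. Every node marks the strings for which it has found an occurrence that proves redundancy, and the OR of these $k$-bit vectors is announced. By Lemma 9, all the announcements take $O(1+k/n)$ rounds. ∎

### 4.3 Collecting the Table

The next lemma is a deterministic version of reconstruction by hashing (compare [25]), followed by a verification round.

**Lemma 18.** *Let $F$ be a set of binary vectors that is known to all nodes. Let $z$ be a vector each of whose coordinates is assigned to exactly one node, which knows its value. In $O(1+\frac{\log(1+|F|)}{n\log n})$ deterministic rounds, all nodes learn whether $z\in F$, and if so they learn $z$.*

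*Proof.* Let $h=\lceil2\log(1+|F|)\rceil$. A uniformly random matrix over $\mathbb F_2$ with $h$ rows maps two given distinct vectors to the same value with probability $2^{-h}$. By a union bound, some such matrix is injective on $F$. All nodes choose the lexicographically first one, $H$.

Every node applies $H$ to the vector that agrees with $z$ on its own coordinates and is zero elsewhere. The XOR of the results is $Hz$, which is announced by Lemma 9.

At most one $z'\in F$ satisfies $Hz'=Hz$. If there is none, then $z\notin F$. Otherwise every node compares $z'$ with $z$ on its own coordinates and announces the outcome. We have $z\in F$ exactly when all the comparisons succeed, and then $z=z'$. ∎

Let $\mathsf{Collect}(m,\theta)$ denote Lemma 18 applied to $F(m,\theta)$ and $z_\theta(\mathcal S)$, with the coordinates assigned as in Lemma 17. We say that it *succeeds* if $z_\theta(\mathcal S)\in F(m,\theta)$. It succeeds whenever $\mathsf{OPT}\le m$. For $m\le\mathrm{poly}(n)$, Lemma 16 bounds its cost by
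$$O\!\left(1+\frac kn\log\Big(2+\frac m{k\theta}\Big)\right)\text{ rounds.}\tag{1}$$
After a successful call, every node can find by exhaustive search the same shortest layout among those whose nonzero values are at least $\theta$.

> **Algorithm 2: Approximate shortest common superstring**
>
> **Input:** Strings in the array model, and $0<\varepsilon\le\frac12$.
>
> 1. Apply Lemma 17.
> 2. If $\mathsf{Collect}(k,1)$ succeeds, output a shortest layout and stop.
> 3. By binary search, find $a\in[1..\lceil\log N\rceil]$ such that $\mathsf{Collect}(k2^a,2^a)$ succeeds and $\mathsf{Collect}(k2^{a-1},2^{a-1})$ fails.
> 4. Let $m$ be the length of a shortest layout whose nonzero values are at least $2^a$.
> 5. Let $\theta=\lceil\varepsilon m/(3k)\rceil$. Run $\mathsf{Collect}(m,\theta)$, and output a shortest layout whose nonzero values are at least $\theta$.

*Proof of Theorem 1.* For part 1, apply Lemma 17 and run $\mathsf{Collect}(N,1)$. The call succeeds because $\mathsf{OPT}\le N$. All nodes then know the whole table and compute a shortest layout. The round bound follows from (1).

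For part 2 we use Algorithm 2.

**Correctness.** If the algorithm stops in step 2, it is exact. Otherwise the call for $a=0$ fails, and the call for $a=\lceil\log N\rceil$ succeeds. The binary search maintains a failing lower end and a succeeding upper end, so it does not require monotonicity.

The failure at $a-1$ implies $\mathsf{OPT}>k2^{a-1}$. By Fact 8,
$$\mathsf{OPT}\le m\le\mathsf{OPT}+k2^a<3\,\mathsf{OPT}.$$
Thus the call in step 5 succeeds. By Fact 8 again, the length of the output exceeds $\mathsf{OPT}$ by at most $k(\theta-1)\le\varepsilon m/3\le\varepsilon\,\mathsf{OPT}$.

**Complexity.** Steps 2 and 3 make $O(\log\log n)$ calls, each of $O(1+k/n)$ rounds by (1). In step 5 we have $m/(k\theta)\le3/\varepsilon$, so this step takes $O(1+\frac kn\log\frac1\varepsilon)$ rounds. ∎

**Remark.** Given the layout, every character of the superstring has a known source and destination. The superstring itself can thus be written as a distributed array in $O(1)$ further rounds.

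## 5 Overlap Graphs of Long Strings

In this section we prove Theorem 2. The strings may now be too long to move, so the nodes build the labels of Section 3 from fingerprints.

Let $q=\mathrm{poly}(n)$ be a sufficiently large prime. For a random $\rho\in\mathbb F_q$, the Karp–Rabin fingerprint [19] of $X$ is $\mathsf{fp}(X)=\sum_iX[i]\rho^i$. The *signature* of $X$ is the pair $(|X|,\mathsf{fp}(X))$. Two different substrings of the input have the same signature with probability at most $L/q$, and there are at most $N^4$ such pairs. So with high probability there is no collision, and we condition on this event.

The orders $\pi_\tau$ need a short description. As in approximately min-wise independent hashing [17], bounded independence suffices. Let $h$ be a random polynomial of degree at most 4 over $\mathbb F_q$. Order the strings of each length by $h(\mathsf{fp}(\cdot))\in[0..q-1]$, breaking ties lexicographically.

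**Lemma 19.** *This order satisfies the hypothesis of Lemma 14(1) for every substring $X$ of the input.*

*Proof.* We may assume that $2\le b\le q$. Fix $x\in D$ and condition on $h(\mathsf{fp}(x))=a$. The values of the other $b-1$ members of $D$ are uniform and 4-wise independent. The number of those below $a$ has mean $\mu=(b-1)a/q$ and fourth central moment at most $\mu+3\mu^2$. If $x$ is the least member, this number is 0. For $\mu\ge1$, this has probability at most $4/\mu^2$.

For every integer $s\ge0$, an $O(1/b)$ fraction of the values $a$ give $s\le\mu<s+1$. Hence $x$ is the least member with probability $O(1/b)\cdot(1+\sum_{s\ge1}4/s^2)=O(1/b)$. ∎

> **Algorithm 3: The overlap table of long strings**
>
> **Input:** Strings in the whole-string model.
>
> 1. One node draws and announces $\rho$ and $\Theta(\log n)$ independent polynomials $h$.
> 2. For each polynomial, every node counts the anchors in the heads and tails of its strings, over all scales. Node $i$ sums the counts for the $i$th polynomial and announces the sum. All nodes adopt the first polynomial with the smallest sum.
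> 3. Announce the fields of all the labels, with signatures in place of names and codes.
> 4. For every right arm, its owner announces the signature of its longest proper prefix that is a right arm of the same scale, if there is one. Do the same for left arms and suffixes.
> 5. Every node runs Algorithm 1 on all pairs of strings.
> 6. Announce the signatures of $S_1,\dots,S_k$. Every node marks the strings that its own strings make redundant. Announce the OR of the marks.

*Proof of Theorem 2.*

**Correctness.** After step 3 the signatures of all arms are known, so the owner of an arm can perform step 4 by examining its prefixes. The pointers of step 4 form a forest on the distinct right arms of each scale. One arm is a prefix of another exactly when it is equal to it or is its ancestor in this forest. The same holds for left arms and suffixes.

Every node can therefore evaluate all the tests of Algorithm 1, and it obtains the table by Lemma 15. All of this takes polynomial local time. Step 6 identifies the redundant strings, after which a shortest layout can be found by exhaustive search.

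**Complexity.** Steps 1 and 2 take $O(1)$ rounds. By Lemmas 14(1) and 19, a random polynomial gives $O(k\log L)$ anchors in expectation. By Markov's inequality, the best of the $\Theta(\log n)$ polynomials gives $O(k\log L)$ anchors with high probability. Steps 3, 4 and 6 then announce $O(k\log L)$ words and one OR of $k$-bit vectors. By Lemma 9 this takes $O(1+\frac kn\log L)$ rounds, which proves part 1.

For part 2, one node draws and announces $t=\Theta(\log n)$ primes as in Section 3.3, with $t$ large enough that $k^2L^22^{-t}$ is polynomially small. Every node splits its strings into strands locally. There are $O(ke\log^3n)$ strands, of polynomial total length. Algorithm 3 delivers their overlap table in $O(1+\frac{ke}n\log^4n)$ rounds. Every node then applies the decoder from the proof of Theorem 6. ∎

## A Lower Bounds

In this appendix we prove Theorem 3 and the lower bound of Theorem 5.

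### A.1 Learning the Overlap Graph

We use the doubling operation of Braga and Meidanis [3] to place an independent matching at every scale.

**Lemma 20.** *Let $k$ be sufficiently large and $2\le L\le2^{\sqrt k}$. There are $2^{\Omega(k\log k\log L)}$ sequences of $k$ strings of length at most $L$, over an alphabet of size $O(k\log L)$, whose matrices of longest overlaps are pairwise different.*

*Proof.* Let $t=\lfloor\log L\rfloor$ and $g=\lfloor k/(2t)\rfloor$. Take $t$ groups of $g$ left indices and $t$ groups of $g$ right indices, with the groups numbered modulo $t$. For every $s\in[1..t]$, choose a bijection $M_s$ that maps each left group $a$ onto the right group $a+s$. There are $(g!)^{t^2}=2^{\Omega(k\log k\log L)}$ choices. A pair of indices is matched by at most one of the bijections.

Every left index $u$ has a string $U_u$ and every right index $v$ has a string $V_v$, all initially empty. In step $s=1,\dots,t$, for every $u$ and $v=M_s(u)$, replace both $U_u$ and $V_v$ by
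$$V_v\,\#_{s,u}\,U_u,$$
where $\#_{s,u}$ is a new character. After step $s$ all the strings have length $2^s-1$.

The old $U_u$ is a suffix of the new one, and the old $V_v$ is a prefix of the new one. So step $s$ does not change the overlaps of length less than $2^{s-1}$ from left strings to right strings. A longer suffix of $U_u$ contains $\#_{s,u}$. Among the right strings, this character occurs only in the middle of $V_{M_s(u)}$. Hence the only new overlap of $U_u$ with a right string is with $V_{M_s(u)}$, and its length is $2^s-1$.

At the end, the longest overlap of $U_u$ with $V_v$ is $2^s-1$ if and only if $M_s(u)=v$. Thus the matrix determines all the bijections. We add fixed one-character strings to obtain exactly $k$ strings. ∎

*Proof of the lower bound of Theorem 5.* Labels of at most $B$ bits describe at most $2^{k(B+1)}$ matrices. Lemma 20 gives $B=\Omega(\log k\log L)$. ∎

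*Proof of Theorem 3(1).* Spread the instances of Lemma 20 evenly among the nodes, keeping every string in one node. Since $k\ge n$ and $kL\le n^2$, a node gets $O(n)$ characters. The instances are therefore valid in both input models.

By averaging, the random choices can be fixed so that the algorithm is correct on two thirds of the instances. After $r\ge1$ rounds, the output of the designated node is determined by its input and the messages it has received, which are $O(rn\log n)$ bits. Hence $rn\log n=\Omega(k\log k\log L)$, and the claim follows from $k\ge n$. ∎

### A.2 Computing the Length of a Shortest Superstring

*Non-uniform ETH* states that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided by Boolean circuits of size $2^{o(m)}$. By the sparsification lemma [16], this is equivalent to the version in which $m$ is the number of variables.

We use two classical polynomial-time reductions. The first maps a 3-CNF formula with $m$ clauses to an instance of directed Hamiltonian path with $O(m)$ vertices and arcs (see [9, Chapter 14]). The second, of Gallant, Maier and Storer [13], maps such an instance to strings of length three, with a constant number of strings per vertex and per arc. Together they give the following.

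**Fact 21.** *A 3-CNF formula with $m$ clauses can be mapped in polynomial time to $O(m)$ strings of length three, over an alphabet of size $O(m)$, and a number $K$, such that the formula is satisfiable if and only if $\mathsf{OPT}\le K$.*

**Lemma 22.** *Suppose that a deterministic algorithm runs for $r\ge1$ rounds, and that every node has $O(n\log n)$ bits of input and of output. Then the function that it computes has a Boolean circuit of size $2^{O(rn\log n)}$, whatever its local computations are.*

*Proof.* Encode every message, including the absence of a message, by a fixed number $O(\log n)$ of bits. Every bit that a node sends or outputs is a function of its input and of the messages it received earlier. These are $B=O(rn\log n)$ bits, and every function of $B$ bits has a circuit of size $O(2^B)$. Connect these $O(rn^2\log n)$ circuits round by round. ∎

*Proof of Theorem 3(2).* Suppose that an algorithm computes $\mathsf{OPT}$ in $r=o(\frac k{n\log n})$ rounds, where $k=\lfloor n^\gamma\rfloor$. Since $\gamma>1$, we may spend one more round and assume that a fixed node outputs the answer.

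Given $m$, let $n$ be the smallest integer for which $k$ is at least the $O(m)$ bound on the number of strings in Fact 21. Then $k=O(m)$. Pad the instance to $k$ strings by repeating one of them, and spread the strings evenly. Every node gets $O(n)$ words, because $\gamma\le2$.

For every fixed outcome of the random choices, Lemma 22 turns the algorithm into a circuit of size $2^{O(rn\log n)}=2^{o(m)}$. Compose it with a polynomial-size circuit for the reduction and for the comparison with $K$. We obtain a distribution on circuits of size $2^{o(m)}$ that decides each formula correctly with probability at least $2/3$.

There are $2^{O(m\log m)}$ formulas with $m$ clauses. As in Adleman's argument [1], a Chernoff bound shows that the majority of $O(m\log m)$ independent samples is correct on all of them with positive probability. This majority is a circuit of size $2^{o(m)}$, which contradicts non-uniform ETH. ∎
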